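\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{Feedback Capacity of Unifilar Channels with Known Initial State: Relative Continuity and Floating-Point Computability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feedback capacity of unifilar finite state channels (FSCs) is known to be a discontinuous and non-computable function of the transition probabilities. This paper shows that both obstructions disappear when the probabilities are specified to relative precision. The results concern unifilar FSCs whose initial state is known at both terminals. Without any connectivity or mixing assumption, a relative perturbation of size $\Delta$ changes the capacity by at most $(2|\sS|\log|\sY|+\log|\sS|)\Delta$, where $\sS$ is the state set and $\sY$ the output alphabet. The order of this constant is optimal. For fixed alphabets and state set, the capacity is computed to accuracy $\epsilon$ from floating-point data in time polynomial in $1/\epsilon$ and the input length. For rational channels with fixed $\epsilon$ and fixed input and output alphabets, polynomial time suffices with any number of states. The algorithms rest on two characterizations for strongly connected channels: an $N$-letter convex program whose error is at most $(\log|\sS|)/N$, and an exact formula as the maximum of a computable continuous function over the polytope of stationary state-input frequencies. A max-min formula reduces general unifilar FSCs to this case. Continuity in relative error fails if the state is hidden from the encoder.
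\end{abstract}

\section{Introduction}
\label{sec:introduction}

Finite state channels (FSCs) are the standard model for discrete channels with memory \cite{gallager}. An FSC is unifilar if its next state is determined by the current state, input, and output. With feedback and a known initial state, the encoder of such a channel can follow the state, while the decoder in general cannot. The general results on feedback capacity are stated as limits of directed information \cite{massey,tatikonda,pwg}.

Much effort has gone into evaluating these limits. A single-letter formula is available for a class of channels whose state is known to the decoder \cite{chenberger}. For strongly connected unifilar FSCs, the capacity is the value of a dynamic program whose state is the posterior of the decoder \cite{pcvw}. Upper and lower bounds can be obtained from auxiliary graphs chosen for the channel at hand \cite{spp,shp,duality}. A recent survey is \cite{survey}.

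There are also negative results. Without feedback, the capacity of general FSCs cannot be approximated by an algorithm \cite{elkouss,bsp}. For unifilar FSCs with feedback, Grigorescu, Boche, Schaefer, and Poor \cite{gbsp} proved three impossibility theorems. The capacity is not a Banach-Mazur computable function of the channel. It has no pair of tight sequences of computable continuous bounds. It is not the maximum of a continuous function over a fixed compact set. All three proofs use a family of channels in which some transition probabilities tend to zero. That paper leaves open whether the capacity of an individual channel is a computable number, and whether computability returns on restricted classes. The preprint \cite{majumdar} concerns the different problem of comparing the capacity exactly with a threshold.

We ask what information about a channel is needed to compute its feedback capacity. The answer is a few \emph{significant} digits of each probability, together with its order of magnitude. For unifilar FSCs with initial state known at both terminals, we prove the following.
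\begin{itemize}
\item The capacity is Lipschitz continuous in relative error. The constant has the optimal order $|\sS|\log|\sY|$ and does not depend on how slowly the state mixes (Theorem~\ref{thm:lipschitz}).
\item For fixed $\sX,\sY,\sS$, it can be approximated within $\epsilon$ from floating-point data in time polynomial in $1/\epsilon$ and the input length. For rational channels and fixed $\sX,\sY,\epsilon$, it can be approximated in polynomial time with the number of states unrestricted (Theorem~\ref{thm:algorithms}).
\item For strongly connected channels, an $N$-letter convex program gives the capacity within $(\log|\sS|)/N$ (Theorem~\ref{thm:cyclic}). The capacity also equals the maximum of a continuous concave function over the polytope of stationary frequencies (Theorem~\ref{thm:polytope}). Other channels reduce to this case (Theorem~\ref{thm:maxmin}).
\item The capacity has a one-sided limit along every analytic family of channels (Corollary~\ref{cor:limit}). We evaluate this limit for the family in \cite{gbsp}.
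\end{itemize}

The closest earlier results concern finite Markov models. Stationary distributions are stable under relative perturbations and can be computed without subtraction \cite{fw,gth,ocinneide}. Solan proved a corresponding stability theorem for finite stochastic games \cite{solan}, and rare transitions in finite Markov decision processes were studied in \cite{abbad}. These results do not apply to the dynamic program of \cite{pcvw}. Their constants grow with the number of states, whereas that program has a continuum of states, and a perturbation of the channel also moves the states that it visits.

To overcome this, we split the value function into two parts. The linear part can be arbitrarily large, but it has only $|\sS|$ coefficients. The nonlinear part behaves like an entropy, uniformly over all channels. We also use Gallager's observation that conditioning on a state costs at most $\log|\sS|$ bits \cite{gallager}, the frequency polytope \cite{derman}, and end components \cite{baier}.

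Sections~\ref{sec:preliminaries} and \ref{sec:fsc} contain the tools and the channel model. Section~\ref{sec:problem} poses three questions, and Section~\ref{sec:framework} specifies how a channel is given to an algorithm. Section~\ref{sec:ac} proves the finite-letter bounds and the coding theorem, and Section~\ref{sec:optimization} gives the optimization formula. Continuity and algorithms are treated in Sections~\ref{sec:continuity} and \ref{sec:computability}. Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
Logarithms are to base two. $H$ denotes entropy and $H_2$ binary entropy. $\sP(\sA)$ is the set of probability vectors on $\sA$, $\delta_s$ is the point mass at $s$, and $\|p-q\|=\frac12\sum_a|p(a)-q(a)|$. For two channels, $\|W-W'\|$ is the largest such distance between corresponding rows. For a non-negative vector $b$, $|b|$ is the sum of its entries. Every function $g$ on $\sP(\sA)$ is extended to non-negative vectors by $g(b)=|b|\,g(b/|b|)$ and $g(0)=0$.

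\section{Preliminaries}
\label{sec:preliminaries}

Throughout, $\sX$, $\sY$, and $\sS$ are the finite input, output, and state alphabets.

\begin{defn}[\cite{massey}]
The \emph{directed information} from $X^N$ to $Y^N$ given $S_0$ is
\begin{equation*}
I(X^N\to Y^N|S_0)=\sum_{n=1}^N I(X^n;Y_n|Y^{n-1},S_0).
\end{equation*}
\end{defn}

We use the modulus of continuity
\begin{equation*}
\omega(\eta)=\eta\log\frac{e|\sS||\sY|}{\eta},\qquad 0<\eta\le1,
\end{equation*}
with $\omega(0)=0$ and $\omega(\eta)=\omega(1)$ for $\eta>1$. It is concave, non-decreasing, and subadditive. A function $g$ \emph{has modulus} $\omega$ if $|g(p)-g(q)|\le\omega(\|p-q\|)$ for all probability vectors $p,q$. In the rest of this section, $\sA$ is a subset of $\sS$ or of $\sY$.

\begin{defn}
A function $g\colon\sP(\sA)\to[0,\log|\sA|]$ is \emph{entropy-like} if it vanishes at the point masses and
\begin{equation}\label{eq:entropylike}
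0\le g(tp+(1-t)q)-tg(p)-(1-t)g(q)\le H_2(t)
\end{equation}
for all $p,q\in\sP(\sA)$ and $t\in[0,1]$.
\end{defn}

Entropy itself is entropy-like. Part (a) of the next lemma is an argument of Alicki-Fannes type \cite{af}.

\begin{lem}\label{lem:entropy}
(a) An entropy-like function has modulus $\omega$.

(b) If $g$ is entropy-like and $b,b'$ are non-negative vectors with $b'\le ab$ entrywise for some $a>0$, then $g(b')\le a\,g(b)$.

(c) Let $g\colon\sP(\sA)\to[0,\log|\sA|]$ have modulus $\omega$. If $P,P'$ are laws of a finite-valued pair $(U,Z)$ with $Z\in\sA$, then
\begin{equation*}
\Big|\sum_u g(P(u,\cdot))-\sum_u g(P'(u,\cdot))\Big|\le3\omega(\|P-P'\|).
\end{equation*}
\end{lem}

\begin{proof}
(a) With $\eta=\|p-q\|$, write $p=(1-\eta)r+\eta p'$ and $q=(1-\eta)r+\eta q'$ for probability vectors $r,p',q'$. By \eqref{eq:entropylike},
\begin{equation*}
g(p)\le(1-\eta)g(r)+\eta\log|\sA|+H_2(\eta)
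\end{equation*}
and $g(q)\ge(1-\eta)g(r)$. Now use $H_2(\eta)\le\eta\log(e/\eta)$ and symmetry.

(b) The extension of $g$ is concave and homogeneous, hence superadditive. Thus $g(ab)\ge g(b')+g(ab-b')\ge g(b')$.

(c) Let $\eta=\|P-P'\|$, and choose undefined conditional laws arbitrarily. The triangle inequality gives $\sum_uP(u)\|P_{Z|u}-P'_{Z|u}\|\le2\eta$. By Jensen's inequality, replacing $P_{Z|u}$ by $P'_{Z|u}$ changes the sum by at most $\omega(2\eta)\le2\omega(\eta)$. Replacing the weights $P(u)$ by $P'(u)$ then changes it by at most $\eta\log|\sA|\le\omega(\eta)$.
\end{proof}

\section{Finite State Channels with Feedback}
\label{sec:fsc}

\subsection{Basic Definitions}

\begin{defn}
A \emph{unifilar FSC} $\{W,f,s_0\}$ consists of a channel $W(y|x,s)$, a map $f\colon\sS\times\sX\times\sY\to\sS$, and an initial state $s_0$. At time $n$, the output $Y_n$ is drawn from $W(\cdot|X_n,S_{n-1})$, and $S_n=f(S_{n-1},X_n,Y_n)$.
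\end{defn}

A feedback code of length $n$ chooses each input $X_i$ as a function of a uniform message and $Y^{i-1}$. Its decoder sees $Y^n$. The code may depend on $W$, $f$, and $s_0$. The capacity $C_{FB}(\{W,f,s_0\})$ is the supremum of the rates at which the average error probability can be made to vanish as $n\to\infty$. Whenever two channels $W,W'$ are compared, $f$ is the same for both.

For $\nu\in\sP(\sS\times\sX)$, let $\nu_S$ be its state marginal, and let $I_W(\nu)=I(S,X;Y)$ under the law $\nu(s,x)W(y|x,s)$. The joint law of the output and the next state is
\begin{equation*}
(K_y\nu)(s')=\sum_{(s,x):\,f(s,x,y)=s'}\nu(s,x)W(y|x,s).
\end{equation*}

\subsection{End Components and Stationary Frequencies}

For a non-empty set $E\subseteq\sS\times\sX$, let $\sS_E$ be the set of states that occur in $E$. The graph of $E$ has an edge from $s$ to $f(s,x,y)$ whenever $(s,x)\in E$ and $W(y|x,s)>0$.

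\begin{defn}
The set $E$ is \emph{closed} if all these edges end in $\sS_E$. It is an \emph{end component} if, in addition, its graph on $\sS_E$ is strongly connected. An end component is \emph{simple} if it contains exactly one input for each of its states. The channel is \emph{strongly connected} if $\sS\times\sX$ is an end component.
\end{defn}

The union of two end components with a common state is an end component. Hence the maximal end components (MECs) have disjoint state sets.

\begin{defn}
A family $\sE$ of MECs is \emph{attainable} from $s_0$ if some input policy started at $s_0$ reaches $\bigcup_{E\in\sE}\sS_E$ with probability one.
\end{defn}

We use the following facts about finite Markov decision processes \cite[Sec.~10.6]{baier}. The largest probability of reaching a set of states, over all causal input policies, is attained by a policy that is a fixed function of the current state. The MECs and the attainability of a given family depend on $W$ only through its zero pattern, and both can be determined in polynomial time.

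For closed $E$, the polytope of \emph{stationary frequencies} is
\begin{equation*}
\sM_E(W)=\Big\{\mu\in\sP(E):\ \sum_yK_y\mu=\mu_S\Big\}.
\end{equation*}
We write $\sM(W)$ when $E=\sS\times\sX$. A simple end component $D$ defines an irreducible Markov chain, so $\sM_D(W)$ consists of one point $\mu_D(W)$. By the Markov chain tree theorem \cite[Ch.~6]{fw},
\begin{equation}\label{eq:tree}
\mu_D(W)(s,x)=\frac{\tau_s(W)}{\sum_{s'\in\sS_D}\tau_{s'}(W)},\qquad(s,x)\in D.
\end{equation}
Here $\tau_s$ is the sum, over the spanning trees of $\sS_D$ directed toward $s$, of the product of the transition probabilities on the edges. It is a sum of monomials of degree $|\sS_D|-1$ in the entries of $W$.

\begin{lem}[cf.\ \cite{derman}]\label{lem:vertices}
The support of any $\mu\in\sM(W)$ is a union of end components. For closed $E$, $\sM_E(W)$ is the convex hull of the points $\mu_D(W)$ with $D\subseteq E$ simple.
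\end{lem}

\begin{proof}
Under the policy $\mu(x|s)$, the law $\mu_S$ is stationary, so its support is a union of recurrent classes. This proves the first claim. Let $\mu$ be a vertex of $\sM_E(W)$. For each state in its support, select one input in its support. A recurrent class of this selection gives a simple end component $D$ inside the support of $\mu$. Then $\mu\pm t(\mu_D-\mu)\in\sM_E(W)$ for small $t>0$, so $\mu=\mu_D$.
\end{proof}

\subsection{Multi-Letter Capacity}

Let $E$ be closed. Let $\sL_N(E)$ be the set of laws of $(S_0,X^N,Y^N)$ such that, for every $n$, $(S_{n-1},X_n)\in E$ almost surely and $Y_n$ has conditional law $W(\cdot|X_n,S_{n-1})$ given $(S_0,X^n,Y^{n-1})$. The states $S_1,\dots,S_N$ are computed by $f$. These conditions are linear, so $\sL_N(E)$ is a polytope. On it we define the continuous concave function
\begin{equation}\label{eq:J}
J(P)=H(Y^N)-\sum_{n=1}^N\Ex\,H\big(W(\cdot|X_n,S_{n-1})\big).
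\end{equation}
Replacing $H(Y^N)$ by $H(Y^N|S_0)$ gives the directed information. Hence the latter is also concave in $P$, and
\begin{equation}\label{eq:JI}
0\le J(P)-I(X^N\to Y^N|S_0)\le\log|\sS_E|.
\end{equation}

For $b\in\sP(\sS_E)$, let $V_N(b)$ be the maximum of $J$ subject to $S_0\sim b$. Set $V_0=0$ and $B_N=\max_bV_N(b)$. Cut a law into consecutive blocks, each taken with its initial state. The block laws again satisfy the above conditions, and $J$ is at most the sum of their values. Thus $B_N$ is subadditive, and
\begin{equation*}
C_E(W)=\lim_{N\to\infty}B_N/N\in[0,\log|\sY|]
\end{equation*}
exists. By \eqref{eq:JI}, $C_{\sS\times\sX}(W)$ is the upper capacity of \cite{pwg,gbsp}.

\begin{thm}[{\cite[Theorem~1 and Lemma~2]{pcvw}}]\label{thm:pcvw}
For a strongly connected unifilar FSC with initial state known at both terminals, $C_{FB}(\{W,f,s_0\})=C_{\sS\times\sX}(W)$ for every $s_0$.
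\end{thm}

An end component $E$ becomes a strongly connected channel on $\sS_E$ if each excluded input is made to act as an included one. So every rate below $C_E(W)$ is achievable within $E$ from any known initial state in $\sS_E$.

\section{Problem Formulation}
\label{sec:problem}

The impossibility theorems of \cite{gbsp} are based on the following family.

\begin{exa}[\cite{gbsp}]\label{ex:gbsp}
Let $\sX=\sY=\sS=\{0,1\}$, $0<z<\frac12$, and $0\le\lambda\le\frac12$. In state $0$, $W_\lambda$ is a binary symmetric channel with crossover probability $\lambda$, and a crossover moves the state to $1$. In state $1$, input $0$ is flipped with probability $z$ and input $1$ with probability $\lambda$. A flip of input $1$ moves the state to $0$. In all other cases the state is unchanged.

For $\lambda>0$, the capacity does not depend on $s_0$. For $\lambda=0$, it is $1$ if $s_0=0$, and it is the capacity $C_Z<1$ of a Z-channel if $s_0=1$.
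\end{exa}

The usual $N$-letter bounds are continuous in $W$. By this example, they cannot converge uniformly to the capacity.

{\bf Question 1:} \emph{Are there finite-letter upper and lower bounds whose gap tends to zero at a known rate, uniformly over all unifilar FSCs with given alphabets?}

The example also excludes maximizing a continuous function over a fixed compact set. It does not identify which feature of the channel causes the jump, or say whether the capacity converges as $\lambda\downarrow0$.

{\bf Question 2:} \emph{Is the capacity given by convex programs with a continuous objective, if the constraints may depend on the channel? What happens as transitions become rare?}

Finally, a small absolute error can change the ratio of two small probabilities arbitrarily, while a small relative error cannot.

{\bf Question 3:} \emph{Is the capacity stable under relative errors, and can it be computed from data of bounded relative precision?}

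\section{Computability Framework}
\label{sec:framework}

A real number is \emph{computable} if an algorithm produces rational approximations to it with any requested absolute error. A function is \emph{Borel-Turing computable} if a Turing machine converts such algorithms for its arguments into one for its value. A function on a product of simplices is \emph{computable continuous} if it can be evaluated to any accuracy at rational points and has a computable modulus of continuity \cite{pourel}. The negative results of \cite{gbsp} use these notions, all of which refer to absolute error. We use the following relative versions.

\begin{defn}
The \emph{relative distance} $\Delta(W,W')$ is the least $\Delta\ge0$ such that $W'\le(1+\Delta)W$ and $W\le(1+\Delta)W'$ entrywise. It is infinite if the zero patterns differ.
\end{defn}

\begin{defn}
A \emph{$k$-bit floating-point description} of $W$ marks the entries that are zero. For every other entry $p$, it gives integers $1\le u\le2^{k+1}$ and $v\ge0$, both in binary, with $|u2^{-v}-p|\le2^{-k}p$.
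\end{defn}

Every channel has such a description. A small entry $p$ occupies $O(k+\log\log(1/p))$ bits. The mixing time of the channel may therefore be doubly exponential in the length of its description.

\section{Uniform Achievability and Converse}
\label{sec:ac}

We answer Question~1 by adding one constraint to the $N$-letter problem: the state must have the same law at both ends of the block. For closed $E$, define the convex program
\begin{equation}\label{eq:cyclic}
C_{E,N}(W)=\frac1N\max_{\substack{P\in\sL_N(E)\\P_{S_N}=P_{S_0}}}I(X^N\to Y^N|S_0).
\end{equation}

\begin{thm}\label{thm:cyclic}
For every unifilar FSC, every closed $E$, and every $N\ge1$,
\begin{equation*}
C_{E,N}(W)\le C_E(W)\le C_{E,N}(W)+\frac{\log|\sS|}{N}.
\end{equation*}
\end{thm}

\begin{thm}\label{thm:maxmin}
For every unifilar FSC with initial state known at both terminals,
\begin{equation}\label{eq:maxmin}
C_{FB}(\{W,f,s_0\})=\max_{\sE}\min_{E\in\sE}C_E(W),
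\end{equation}
where $\sE$ ranges over the families of MECs attainable from $s_0$.
\end{thm}

Substituting $C_{E,N}$ for $C_E$ in \eqref{eq:maxmin} thus gives an achievable rate within $(\log|\sS|)/N$ of the capacity, for every $W$.

The proofs use a Bellman inequality for the dynamic program of \cite{pcvw}, with the linear part of the value function written separately. For a function $g$ of the state distribution and a function $w$ of the state, put
\begin{align*}
\varphi_{g,W}(\nu)&=I_W(\nu)+\sum_yg(K_y\nu)-g(\nu_S),\\
d_{w,W}(s,x)&=\sum_yW(y|x,s)\big[w(f(s,x,y))-w(s)\big].
\end{align*}
Terms of probability zero are omitted. A \emph{$\rho$-certificate} for $(W,E)$ is a pair of a function $w\colon\sS_E\to\R$ and a bounded function $g\colon\sP(\sS_E)\to\R$ such that
\begin{equation}\label{eq:certificate}
\varphi_{g,W}(\nu)+\langle\nu,d_{w,W}\rangle\le\rho\quad\text{for all }\nu\in\sP(E).
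\end{equation}

Given $P\in\sL_N(E)$, let $\nu_n$ be the conditional law of $(S_{n-1},X_n)$ given $Y^{n-1}$, and let $b_n$ be that of $S_n$ given $Y^n$. The state marginal of $\nu_n$ is $b_{n-1}$. Given $Y^{n-1}$, the output $y$ has probability $|K_y\nu_n|$ and leads to $b_n=K_y\nu_n/|K_y\nu_n|$. The chain rule and telescoping give
\begin{align}
\sum_{n=1}^N\Ex\,\varphi_{g,W}(\nu_n)&=J(P)+\Ex\,g(b_N)-g(b_0),\label{eq:tel1}\\
\sum_{n=1}^N\Ex\langle\nu_n,d_{w,W}\rangle&=\Ex\,w(S_N)-\Ex\,w(S_0).\label{eq:tel2}
\end{align}

\begin{lem}\label{lem:certificate}
Let $E$ be closed. If a $\rho$-certificate exists, then $C_E(W)\le\rho$. Conversely, for every $\rho>C_E(W)$ there is a $\rho$-certificate in which $g$ is entropy-like.
\end{lem}

\begin{proof}
Given a certificate, \eqref{eq:tel1} and \eqref{eq:tel2} show that $B_N\le N\rho+O(1)$. This proves the first claim.

For the second, we first check that
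\begin{equation*}
g_k(b)=V_k(b)-\sum_sb(s)V_k(\delta_s)
\end{equation*}
is entropy-like. It vanishes at the point masses. It is concave because $J$ is, so $g_k\ge0$. By \eqref{eq:JI}, $g_k\le\log|\sS_E|$. Let $P$ be optimal for the initial law $tp+(1-t)q$, where $0<t<1$. Keep its conditional laws given $S_0$ and change the initial law to $p$ or to $q$. This gives $P',P''\in\sL_k(E)$ with $P=tP'+(1-t)P''$. By \eqref{eq:J},
\begin{equation*}
J(P)\le tJ(P')+(1-t)J(P'')+H_2(t),
\end{equation*}
which yields the upper inequality in \eqref{eq:entropylike}.

Next, for $\nu\in\sP(E)$,
\begin{equation}\label{eq:dp}
I_W(\nu)+\sum_yV_k(K_y\nu)\le V_{k+1}(\nu_S).
\end{equation}
To see this, draw $(S_0,X_1)$ from $\nu$. After $Y_1=y$, continue with an optimal law for the initial distribution $K_y\nu/|K_y\nu|$, conditioned on the actual state $S_1$. The value of $J$ for this law is the left side of \eqref{eq:dp}.

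Choose $n$ with $B_n/n\le\rho$, and put $h=\frac1n\sum_{k=0}^{n-1}V_k$. Averaging \eqref{eq:dp} over $k$ gives
\begin{equation*}
I_W(\nu)+\sum_yh(K_y\nu)-h(\nu_S)\le\frac{V_n(\nu_S)}{n}\le\rho.
\end{equation*}
This is \eqref{eq:certificate} with $w(s)=h(\delta_s)$ and $g=\frac1n\sum_{k=0}^{n-1}g_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
Cut a law attaining $B_{kN}$ into $k$ blocks of length $N$, and let $P_k\in\sL_N(E)$ be the average of the block laws. By concavity, $J(P_k)\ge B_{kN}/k$. Under $P_k$, the laws of $S_0$ and $S_N$ are at distance at most $1/k$. A limit point $P$ of $(P_k)$ is therefore feasible in \eqref{eq:cyclic} and has $J(P)\ge NC_E(W)$. The upper bound follows from \eqref{eq:JI}.

Now let $P$ be any feasible law, let $\rho>C_E(W)$, and take a $\rho$-certificate with entropy-like $g$. Apply \eqref{eq:tel1} and \eqref{eq:tel2} to the law $P^s$ obtained by conditioning on $S_0=s$. Since $g\ge0$ and $g(\delta_s)=0$,
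\begin{equation*}
J(P^s)+\Ex[w(S_N)|S_0=s]-w(s)\le N\rho.
\end{equation*}
On averaging over $s$, the terms in $w$ cancel because $P_{S_N}=P_{S_0}$. Thus $I(X^N\to Y^N|S_0)\le N\rho$, which proves the lower bound.
\end{proof}

\begin{rem}
The error term is exact for the binary delay line $Y_n=X_{n-m}$. It has $2^m$ states and capacity $1$, and \eqref{eq:cyclic} equals $1-m/N$ for $N\ge m$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:maxmin}]
Let $R^*$ denote the right side of \eqref{eq:maxmin}. The family of all MECs is attainable, since a stationary policy eventually enters a recurrent class. So $R^*$ is defined. Steps I and II give a strong converse above the largest $C_E$. Step III applies it to a modified channel, and Step IV constructs codes.

\textbf{Step I}: We show that $C_{\sS\times\sX}(W)\le\max_EC_E(W)$, where $E$ ranges over the MECs. Let $P$ be feasible in \eqref{eq:cyclic} for $\sS\times\sX$. The average of the laws of $(S_{n-1},X_n)$ lies in $\sM(W)$. By Lemma~\ref{lem:vertices}, each of these pairs almost surely belongs to an MEC. The MECs are closed and have disjoint state sets, so the whole trajectory stays in the MEC of $S_0$. Conditioning on $S_0\in\sS_E$ therefore gives a feasible law for $E$. The directed information is the average of its values under these conditional laws. Hence $C_{\sS\times\sX,N}\le\max_EC_{E,N}$. Let $N\to\infty$ and use Theorem~\ref{thm:cyclic}.

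\textbf{Step II}: We show that at any rate $R>C_{\sS\times\sX}(W)$, the probability of correct decoding tends to zero. This is the classical argument for memoryless channels with feedback \cite{wolfowitz}, applied to blocks. Choose $N$ with $(B_N+1)/N<R$.

Consider the memoryless channel whose input is a pair $(s,\sigma)$, consisting of an initial state and a deterministic feedback strategy for $N$ uses, and whose output is $Y^N\sim P_{s,\sigma}$. For any input distribution, its mutual information equals $J$ of the induced law. Its capacity is thus at most $B_N$. By \cite[Theorem~4.5.1]{gallager}, there is a $Q\in\sP(\sY^N)$ with relative entropy $D(P_{s,\sigma}\|Q)\le B_N$ for all $(s,\sigma)$.

Pad a code of length $n$ with $M\ge2^{nR}$ messages to $k=\lceil n/N\rceil$ blocks. The message and the earlier outputs determine the pair $(s,\sigma)$ used in block $j$. Let $Z_j$ be the value of $\log(P_{s,\sigma}/Q)$ at the output of that block. The $Z_j$ take values in a fixed finite set and have conditional means at most $B_N$. By Chebyshev's inequality for martingale differences,
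\begin{equation*}
\Pr\Big[\sum_{j=1}^kZ_j>k(B_N+1)\Big]\to0.
\end{equation*}
Outside this event, the likelihood of the output given the message is at most $2^{k(B_N+1)}$ times its probability under $Q^k$. The decoding sets are disjoint. So correct decoding outside this event has probability at most $2^{k(B_N+1)}/M\to0$.

\textbf{Step III}: Let $\sT$ be the set of states of those MECs with $C_E(W)>R^*$. These MECs do not form an attainable family. Hence there is a $\gamma>0$ such that every code avoids $\sT$ with probability at least $\gamma$.

Modify the channel so that each state of $\sT$ is absorbing and has a constant output. The MECs of the modified channel are the original MECs outside $\sT$, together with the absorbing states, for which $C_E=0$. By Steps I and II, codes of rate $R>R^*$ succeed on it with vanishing probability. The two channels agree on trajectories that avoid $\sT$. On the original channel, the error probability is therefore at least $\gamma-o(1)$.

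\textbf{Step IV}: Let $\sE$ attain the maximum in \eqref{eq:maxmin}, let $\sT$ now be its set of states, and let $0<R<R^*$. For the first $\lceil\sqrt n\rceil$ uses, the encoder steers the state into a member of $\sE$ and keeps it there. This succeeds with probability tending to one. The encoder knows the resulting state $s$, but the decoder need not.

By Theorem~\ref{thm:pcvw}, for each $s\in\sT$ there is a code of length $n$ with initial state $s$, with $M=\lceil2^{nR}\rceil$ messages, and with vanishing error probability. Call its decoder $\psi_s$. Draw independent uniform indices $i(m,s)\in\{1,\dots,M\}$ for $1\le m\le\lfloor M/n\rfloor$ and $s\in\sT$. To send $m$ from state $s$, the encoder sends $i(m,s)$ with the code for $s$. The decoder applies every $\psi_{s'}$ to the last $n$ outputs. It looks for a unique $m$ such that $\psi_{s'}$ returns $i(m,s')$ for some $s'$.

The true message passes this test with probability tending to one. The indices of the other messages are independent of the outputs, so the probability that any of them passes is at most $|\sS|/n$. Some fixed choice of the indices therefore has vanishing error probability, and its rate tends to $R$.
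\end{proof}

\section{Feedback Capacity as a Convex Optimization Problem}
\label{sec:optimization}

We turn to Question~2. Let $\sG$ be the set of all functions $g\colon\sP(\sS)\to[0,\log|\sS|]$ with modulus $\omega$. For any channel $W$ and any $\mu\in\sP(\sS\times\sX)$, define
\begin{equation}\label{eq:F}
F(\mu,W)=\inf_{g\in\sG}\ \sup_{\mu=\sum_it_i\nu_i}\ \sum_it_i\,\varphi_{g,W}(\nu_i).
\end{equation}
The supremum is over all ways of writing $\mu$ as a finite convex combination of probability vectors.

\begin{thm}\label{thm:polytope}
The function $F$ is concave in $\mu$. For all $\mu,\mu',W,W'$, whatever their zero patterns,
\begin{equation}\label{eq:Fmod}
|F(\mu,W)-F(\mu',W')|\le8\,\omega\big(\|\mu-\mu'\|+\|W-W'\|\big).
\end{equation}
For every unifilar FSC and every closed $E$,
\begin{equation}\label{eq:polytope}
C_E(W)=\max_{\mu\in\sM_E(W)}F(\mu,W).
\end{equation}
In particular, a strongly connected unifilar FSC with known initial state has capacity $\max_{\mu\in\sM(W)}F(\mu,W)$.
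\end{thm}

Lemma~\ref{lem:computeF} below shows that $F$ is computable continuous. We do not claim a closed form for it. By \eqref{eq:maxmin} and \eqref{eq:polytope}, every discontinuity of the capacity comes from the frequency polytopes or the attainable families. Both belong to an ordinary finite Markov decision process.

\begin{proof}
For each $g$, the supremum in \eqref{eq:F} is concave in $\mu$. Hence so is the infimum over $g$.

Let $\eta=\|\nu-\nu'\|+\|W-W'\|$. The two laws of $(S,X,Y)$ are within distance $\eta$, and so are the two laws of $(Y,f(S,X,Y))$. Apply Lemma~\ref{lem:entropy}(a) and (c) to
\begin{equation*}
\varphi_{g,W}(\nu)=H(Y)-H(Y|S,X)+\sum_yg(K_y\nu)-g(\nu_S).
\end{equation*}
For $g\in\sG$, the four terms change by at most $1$, $3$, $3$, and $1$ times $\omega(\eta)$. Thus
\begin{equation}\label{eq:phimod}
|\varphi_{g,W}(\nu)-\varphi_{g,W'}(\nu')|\le8\omega(\eta).
\end{equation}
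A maximal coupling gives a Markov kernel that maps $\mu$ to $\mu'$ and moves a $\mu$-distributed point with probability $\|\mu-\mu'\|$. Apply it to each term of a decomposition $\mu=\sum_it_i\nu_i$. The result is a decomposition $\mu'=\sum_it_i\nu_i'$ with $\sum_it_i\|\nu_i-\nu_i'\|\le\|\mu-\mu'\|$. Now \eqref{eq:Fmod} follows from \eqref{eq:phimod}, Jensen's inequality, and symmetry.

For \eqref{eq:polytope}, let $\rho>C_E(W)$ and take a $\rho$-certificate with entropy-like $g$. Extend $g$ to $\sP(\sS)$ by first pushing the distribution forward under a map $\sS\to\sS_E$ that fixes $\sS_E$. By Lemma~\ref{lem:entropy}(a), the extension lies in $\sG$. If $\mu\in\sM_E(W)$, then $\langle\mu,d_{w,W}\rangle=0$, and every component of a decomposition of $\mu$ is supported in $E$. Averaging \eqref{eq:certificate} gives $F(\mu,W)\le\rho$.

Conversely, take a law in $\sL_N(E)$ attaining $B_N$, and let $\mu_N=\frac1N\sum_n\Ex\,\nu_n\in\sP(E)$. This is a finite convex combination of the values of the $\nu_n$. Since \eqref{eq:tel1} holds for every $g\in\sG$,
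\begin{equation*}
F(\mu_N,W)\ge\frac{B_N-\log|\sS|}{N}.
\end{equation*}
Also, $\|\sum_yK_y\mu_N-(\mu_N)_S\|\le1/N$. A limit point $\mu$ of $(\mu_N)$ therefore lies in $\sM_E(W)$, and $F(\mu,W)\ge C_E(W)$ by continuity.
\end{proof}

\begin{cor}\label{cor:limit}
Let $\{W_\lambda,f,s_0\}$, $\lambda\ge0$, be unifilar FSCs with known initial state whose entries are real analytic at $\lambda=0$. There are polytopes $\sM_E^0$ such that, as $\lambda\downarrow0$,
\begin{align*}
C_{FB}(\{W_\lambda,f,s_0\})={}&\max_{\sE}\min_{E\in\sE}\max_{\mu\in\sM_E^0}F(\mu,W_0)\\
&+O\big(\lambda\log(1/\lambda)\big).
\end{align*}
The MECs and the attainable families in this formula are those for small positive $\lambda$.
\end{cor}

\begin{proof}
The zero pattern is constant for small $\lambda>0$. By \eqref{eq:tree}, each entry of $\mu_D(W_\lambda)$ is a bounded quotient of analytic functions. Hence $\mu_D(W_\lambda)=\mu_D^0+O(\lambda)$ for some $\mu_D^0$. Let $\sM_E^0$ be the convex hull of the $\mu_D^0$ with $D\subseteq E$ simple. By Lemma~\ref{lem:vertices}, its Hausdorff distance from $\sM_E(W_\lambda)$ is $O(\lambda)$. Apply Theorems~\ref{thm:maxmin} and \ref{thm:polytope}.
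\end{proof}

In the limit, rare transitions thus act as linear cost constraints. We illustrate this with Example~\ref{ex:gbsp}.

\begin{cor}\label{cor:example}
In Example~\ref{ex:gbsp}, for both initial states,
\begin{equation*}
\lim_{\lambda\downarrow0}C_{FB}(\{W_\lambda,f,s_0\})=\max_{0\le p\le1}\frac{p+I_Z(p)}{1+p},
\end{equation*}
where $I_Z(p)=H_2((1-p)(1-z))-(1-p)H_2(z)$. This limit lies strictly between $C_Z$ and $1$.
\end{cor}

\begin{proof}
The polytope $\sM(W_\lambda)$ is cut out by the equation
\begin{equation*}
\lambda\,\mu(S=0)=\lambda\,\mu(S=1,X=1).
\end{equation*}
It is the same for all $\lambda>0$.

Under $W_0$ the state never changes. The choice $g=H$ then gives $\varphi_{g,W_0}(\nu)=I(X;Y|S)$, which is concave in $\nu$. So $F(\mu,W_0)\le I(X;Y|S)$. Decomposing $\mu$ according to the value of $S$ gives the reverse inequality for every $g$.

Put $p=\mu(X=1|S=1)$. The constraint gives the states $0$ and $1$ the probabilities $p/(1+p)$ and $1/(1+p)$. Uniform input is optimal in state $0$, and the formula follows. The maximum is below $1$ because $I_Z\le C_Z<1$. It exceeds $C_Z$, as is seen by taking the $p>0$ with $I_Z(p)=C_Z$.
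\end{proof}

It was shown in \cite{gbsp} that at least one of achievability and converse has no tight sequence of computable continuous bounds. Corollary~\ref{cor:example} shows that both failures occur. For $s_0=0$ the capacity is not lower semicontinuous at $W_0$, and for $s_0=1$ it is not upper semicontinuous there.

\section{Continuity Analysis}
\label{sec:continuity}

The next theorem answers the first part of Question~3.

\begin{thm}\label{thm:lipschitz}
Let $\{W,f,s_0\}$ and $\{W',f,s_0\}$ be unifilar FSCs with the same zero pattern and with initial state known at both terminals. Then
\begin{align*}
\big|C_{FB}(\{W,f,s_0\})&-C_{FB}(\{W',f,s_0\})\big|\\
&\le\big(2|\sS|\log|\sY|+\log|\sS|\big)\,\Delta(W,W').
\end{align*}
\end{thm}

\begin{proof}
The two channels have the same MECs and attainable families. By Theorem~\ref{thm:maxmin}, it suffices to prove the bound for each $C_E$. Put $\Delta=\Delta(W,W')$ and $a=1+\Delta$. Let $\rho>C_E(W)$, and let $(w,g)$ be a $\rho$-certificate for $W$ with entropy-like $g$. We convert it into a certificate for $W'$. The function $g$ can be kept. The function $w$ can be arbitrarily large and has to be changed.

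\textbf{Step I}: Let $K'_y$ be the operator $K_y$ for $W'$, so that $K'_y\nu\le aK_y\nu$. By Lemma~\ref{lem:entropy}(b),
\begin{equation*}
\sum_yg(K'_y\nu)\le\sum_yg(K_y\nu)+\Delta\log|\sS|.
\end{equation*}
The same lemma applies to entropy. It shows that, in passing from $W$ to $W'$, $H(Y)$ increases by at most $\Delta\log|\sY|$ and $H(Y|S,X)$ decreases by at most $\Delta\log|\sY|$. Hence, for $\nu\in\sP(E)$,
\begin{equation}\label{eq:nonlinear}
\varphi_{g,W'}(\nu)\le\varphi_{g,W}(\nu)+\Delta\log(|\sS||\sY|^2).
\end{equation}

\textbf{Step II}: At a point mass $\nu$, all terms of $\varphi_{g,W}(\nu)$ vanish. So \eqref{eq:certificate} gives the one-sided bound
\begin{equation}\label{eq:drift}
d_{w,W}(s,x)\le\rho\quad\text{for all }(s,x)\in E.
\end{equation}
Let $t_1>\dots>t_r$ be the distinct values of $w$, where $r\le|\sS|$. Define $t'_1=0$ and
\begin{equation*}
t'_j-t'_{j+1}=a^{2j-1}(t_j-t_{j+1}),\qquad1\le j<r.
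\end{equation*}
Put $w'(s)=t'_j$ whenever $w(s)=t_j$.

Fix $(s,x)\in E$ with $w(s)=t_j$. Write $d_{w,W}(s,x)=d^+-d^-$, where $d^+$ and $d^-$ are the expected positive and negative parts of the increment of $w$. Passing to $w'$ multiplies each upward increment by at most $a^{2j-3}$, and each downward increment by at least $a^{2j-1}$. Passing to $W'$ multiplies each probability by a factor in $[a^{-1},a]$. Therefore
\begin{align}
d_{w',W'}(s,x)&\le a^{2j-2}d^+-a^{2j-2}d^-\nonumber\\
&=d_{w,W}(s,x)+(a^{2j-2}-1)\,d_{w,W}(s,x)\nonumber\\
&\le d_{w,W}(s,x)+(a^{2|\sS|-2}-1)\rho.\label{eq:linear}
\end{align}
The last line uses \eqref{eq:drift}, $a^{2j-2}\ge1$, and $\rho>0$.

\textbf{Step III}: By \eqref{eq:nonlinear} and \eqref{eq:linear}, $(w',g)$ is a certificate for $W'$ with constant $a^{2|\sS|-2}\rho+\Delta\log(|\sS||\sY|^2)$. Lemma~\ref{lem:certificate} and $\rho\downarrow C_E(W)$ give
\begin{equation}\label{eq:onestep}
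C_E(W')\le(1+\Delta)^{2|\sS|-2}C_E(W)+\Delta\log(|\sS||\sY|^2).
\end{equation}
Divide the segment from $W$ to $W'$ into $k$ equal parts. Since $|W-W'|\le\Delta\min\{W,W'\}$ entrywise, consecutive points have relative distance at most $\Delta/k$. Apply \eqref{eq:onestep} to each part, use $C_E\le\log|\sY|$, and let $k\to\infty$. This gives
\begin{equation*}
C_E(W')-C_E(W)\le\big(2|\sS|\log|\sY|+\log|\sS|\big)\Delta.
\end{equation*}
Exchanging $W$ and $W'$ completes the proof.
\end{proof}

\begin{rem}[The order of the constant is optimal]
Let $\sS=\{1,\dots,2k\}$, $|\sX|=m$, and $\sY=\{+,-\}\times\sX$. The first output component is $+$ with probability $(1+t)/2$. It moves the state one step up or down, and a step out of $\sS$ leaves the state unchanged. The second component equals the input in the upper $k$ states and is constant in the others.

The state is independent of the inputs and is known to the decoder. The capacity is therefore $\log m$ times the stationary probability of the upper half. This probability is $r^k/(1+r^k)$ with $r=(1+t)/(1-t)$, and its derivative at $t=0$ is $k/2$. For $t>0$, the relative distance to the channel with $t=0$ is $t/(1-t)$. So any valid Lipschitz constant for these alphabets is at least $\frac14|\sS|\log(|\sY|/2)$.
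\end{rem}

\begin{rem}[Hidden states destroy relative continuity]
The following example is of a kind familiar from multiple-environment decision processes \cite{raskin}. There are states $\alpha$ and $\beta$, an absorbing good state, and an absorbing bad state. Let $\sX=\{0,1,2\}$ and $\sY=\{0,1\}$. Input $0$ leaves the state unchanged. Input $1$ sends $\alpha$ to good and $\beta$ to bad, and input $2$ does the opposite. In the good state, $Y=X\bmod2$. In state $\beta$ with input $0$, the output is $1$ with probability $\frac12+\lambda$. All other outputs are fair coin flips.

Let the initial state be uniform on $\{\alpha,\beta\}$ and hidden from both terminals. Equivalently, let it be produced by one random, non-unifilar transition from a known state. For $0<\lambda<\frac12$, the encoder can identify the state by repeating input $0$, so the capacity is $1$. For $\lambda=0$, the good state is missed with probability at least $\frac12$. The outputs are fair coin flips as long as it is missed. With $M$ messages, the probability of missing it and still decoding correctly is thus at most $1/M$. So the capacity is $0$, although the relative distance tends to zero with $\lambda$.
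\end{rem}

\section{Computability Analysis}
\label{sec:computability}

We now answer the second part of Question~3. Below, $\epsilon\in(0,\frac12)$ is a rational accuracy supplied with the input.

\begin{thm}\label{thm:algorithms}
Consider unifilar FSCs with initial state known at both terminals.
\begin{enumerate}
\item Fix $\sX$, $\sY$, and $\sS$. There are a constant $c$ and a Turing machine with the following property. Given $f$, $s_0$, and a $k$-bit floating-point description of $W$ with $k\ge2\log(1/\epsilon)+c$, the machine computes $C_{FB}(\{W,f,s_0\})$ within $\epsilon$. Its running time is polynomial in $1/\epsilon$ and the input length.
\item For rational $W$ and arbitrary finite alphabets, $C_{FB}(\{W,f,s_0\})$ can be computed within $\epsilon$ in time polynomial in the input length, $1/\epsilon$, and $|\sS|^{\log(|\sX||\sY|)/\epsilon}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:computable}
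For unifilar FSCs with known initial state, $C_{FB}$ is Borel-Turing computable on each class of computable channels with a common zero pattern. In particular, the capacity of every such computable channel is a computable number.
\end{cor}

Indeed, an entry known to be positive can be approximated until any desired relative precision is reached, and then the first part of Theorem~\ref{thm:algorithms} applies. This is consistent with \cite{gbsp}, because the zero pattern cannot be extracted algorithmically from absolute approximations. It is the only information missing from them.

The proof of the theorem uses the following lemma.

\begin{lem}\label{lem:computeF}
Fix the alphabets. Given rational $\mu,W$ and an integer $m\ge2$, $F(\mu,W)$ can be computed with error $O(\omega(1/m))$ in time polynomial in $m$ and the input length. The implied constant depends only on the alphabets.
\end{lem}

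\begin{proof}
Let $\Gamma\subset\sP(\sS\times\sX)$ and $\Gamma'\subset\sP(\sS)$ consist of the vectors whose entries are multiples of $1/m$. Consider the linear program in the variables $(g(b))_{b\in\Gamma'}$ and $\ell\in\R^{\sS\times\sX}$ that minimizes $\langle\ell,\mu\rangle$ subject to
\begin{align*}
&0\le g(b)\le\log|\sS|,&&b\in\Gamma',\\
&g(b)-g(b')\le\omega(\|b-b'\|),&&b,b'\in\Gamma',\\
&\hat\varphi_g(\nu)\le\langle\ell,\nu\rangle,&&\nu\in\Gamma.
\end{align*}
Here $\hat\varphi_g$ is $\varphi_{g,W}$ with each posterior $K_y\nu/|K_y\nu|$ replaced by a nearest point of $\Gamma'$. The constants $\log|\sS|$, $\omega(\cdot)$, and $I_W(\nu)$ are replaced by rational upper bounds within $1/m$. The program has polynomial size, so it can be solved in polynomial time \cite{schrijver}.

The restriction to $\Gamma'$ of any member of $\sG$ satisfies the first two constraints. Conversely, if $g$ satisfies them, then
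\begin{equation*}
\tilde g(p)=\min\Big\{\log|\sS|,\ \min_{b\in\Gamma'}\big[g(b)+\omega(\|p-b\|)\big]\Big\}
\end{equation*}
belongs to $\sG$ and is within $1/m$ of $g$ on $\Gamma'$. In both directions, the corresponding functions $\hat\varphi$ and $\varphi$ differ by $O(\omega(1/m))$ on $\Gamma$.

For fixed $g$, linear programming duality identifies the minimum over $\ell$ with the maximum of $\sum_it_i\hat\varphi_g(\nu_i)$ over decompositions of $\mu$ into points of $\Gamma$. Every probability vector $\nu$ is a convex combination of points of $\Gamma$ within distance $O(1/m)$ of it. This is because the polytope
\begin{equation*}
\{u:\ \lfloor m\nu\rfloor\le u\le\lceil m\nu\rceil,\ |u|=m\}
\end{equation*}
has integer vertices. By \eqref{eq:phimod}, restricting the decompositions in \eqref{eq:F} to $\Gamma$ therefore costs $O(\omega(1/m))$. The value of the program is thus $F(\mu,W)+O(\omega(1/m))$.
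\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithms}]
In both parts, the zero pattern gives the MECs. It suffices to approximate each $C_E(W)$ within $\epsilon$ and to insert the estimates into \eqref{eq:maxmin}. Supersets of attainable families are attainable. So only the families consisting of all MECs with estimate at least a given threshold need to be tested, and there are at most $|\sS|$ of them.

\textbf{Part 1}: All implied constants depend only on the alphabets. Let $m\le2^k$ be a power of two. Rounding the description gives a rational channel $\hat W$ with entries of $O(\log m)$ bits and $\|W-\hat W\|=O(1/m)$. Its zero pattern may differ from that of $W$.

The polytopes are computed from the floating-point data and not from $\hat W$. For each simple end component $D$, evaluate the monomials in \eqref{eq:tree} by multiplying mantissas and adding exponents. Each result has relative error $O(1/m)$. Scale all of them by one power of two so that the largest lies in $[1,2)$, and round them to multiples of $1/m$. There are boundedly many monomials, none is negative, and the denominator in \eqref{eq:tree} is now at least $1$. So we obtain a rational probability vector $\hat\mu_D$ within $O(1/m)$ of $\mu_D(W)$. The exponents are only added, subtracted, and compared, so this takes polynomial time.

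Form all convex combinations of the $\hat\mu_D$, $D\subseteq E$, whose weights are multiples of $1/m$. There are polynomially many in $m$. By Lemma~\ref{lem:vertices}, they form a set at Hausdorff distance $O(1/m)$ from $\sM_E(W)$. Evaluate $F(\cdot,\hat W)$ on this set by Lemma~\ref{lem:computeF}, and return the largest value. By Theorem~\ref{thm:polytope}, the error is $O(\omega(1/m))=O(m^{-1/2})$. Some $m=O(\epsilon^{-2})$ makes it at most $\epsilon$, and this choice determines $c$.

\textbf{Part 2}: Let $N=\max\{1,\lceil2\log|\sS|/\epsilon\rceil\}$. By Theorem~\ref{thm:cyclic}, it suffices to solve \eqref{eq:cyclic} within $\epsilon/2$. This program has rational linear constraints, and its number of variables is at most
\begin{equation*}
|\sS|(|\sX||\sY|)^N\le|\sX||\sY|\,|\sS|^{1+2\log(|\sX||\sY|)/\epsilon}.
\end{equation*}
With $\zeta(t)=-t\log t$, the nonlinear part of the directed information is
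\begin{equation*}
H(Y^N|S_0)=\sum_{s,y^N}P(s)\,\zeta\Big(\frac{P(s,y^N)}{P(s)}\Big).
\end{equation*}
Approximate $\zeta$ on $[0,1]$ within $\epsilon/(4|\sY|^N)$ by a minimum of rational affine functions. Chords between equally spaced points, with rounded coefficients, achieve this with a number of pieces polynomial in $|\sY|^N/\epsilon$. Each summand becomes a minimum of linear functions of $P$. Also replace each $H(W(\cdot|x,s))$ by a rational number within $\epsilon/4$.

These replacements change the normalized objective by at most $\epsilon/2$. The resulting problem is a linear program of the stated size, and it can be solved exactly in time polynomial in that size \cite{schrijver}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For unifilar FSCs with known initial state, the feedback capacity separates into two parts. The information-theoretic part is a computable continuous function on the whole parameter space. The other part consists of the stationary frequencies and the reachability relations of a finite Markov decision process, and it carries all the discontinuities. The capacity is Lipschitz continuous in relative error, and floating-point data suffice to compute it. Neither the required number of significant digits nor the error of the finite-letter bounds depends on the mixing time.

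The algorithms given here approximate the capacity with an additive error. They do not decide exact equality with a given rate, and their running time is not polynomial in $|\sS|$ and $1/\epsilon$ jointly. It remains to determine which non-unifilar FSCs retain continuity in relative error. Channels whose state is causally known at the encoder are a natural next case.

\end{document}
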